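# THE PRICE OF SYMMETRY IN ADDITIVE SCORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two evidence channels are scored independently, a decision that depends on an arbitrary labelling of the inputs can beat every decision that does not. For endpoint exchange with invariant context, the half-gain theorem of PaD caps this advantage at a factor of two in excess classification risk. This paper studies the worst-case factor for binary tasks invariant under a finite group $G$. The factor is at least the largest order of an element of $G$, and at least a constant times $\log|G|$. Averaging bounds it by $|G|$, which is sharp exactly when $G$ is cyclic. The main result is a second upper bound: for $B$-bit scores on arbitrary measurable channels, the factor is $O((B+\Gamma\log|G|)\log|G|)$, where $\Gamma$ is the largest Cayley diameter of a subgroup. With $B$ a sufficiently large constant multiple of $\log|G|$, the factor for relabelling $k$ genes is therefore $\exp((1+o(1))\sqrt{k\ln k})$, where averaging gives $k!$. For $m$ commuting swaps it is polynomial in $m$, where averaging gives $2^m$. For unrestricted real scores, a finite voting game gives the factor exactly; its growth for these two families is left open.

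## 1 INTRODUCTION

Researchers combining perturbation assays make arbitrary choices of notation: which endpoint is listed first, how third partners are numbered, and which replicate comes first. They usually want a decision that respects these choices. With joint access to both assays this costs nothing, because the Bayes rule already respects them. With independent scoring it can cost accuracy.

PaD (Anonymous, n.d., Theorem 1) measures that cost for one choice. Under balanced endpoint exchange with invariant context, the best exchange-consistent additive rule has excess risk $\Delta$, the whole gain from joint access. Every additive rule has excess risk at least $\Delta/2$. Breaking this symmetry can thus halve the excess risk and can do no more.

Two extensions suggest themselves. The factor two might hold for every symmetry of two channels, or it might become the order of the symmetry group. Both are false. Long cycles in the group let an additive rule recover almost all of the gain. Conversely, when all subgroups have small diameter, a finite-precision rule can be made consistent at a small cost, even if the group is large. *The price of a symmetry depends on the structure of its group.*

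The paper makes three contributions: lower bounds for every finite group; an upper bound for finite-precision scores, which matches them in the exponent for symmetric groups and up to logarithmic factors for soluble groups; and an exact formula for unrestricted scores. All concern population risk with two channels and a binary label. S1–S5 contain the proofs.

## 2 RELATED WORK

**From averaging to consistent decisions.** Group averaging cannot increase a convex risk, and can strictly improve generalization (Elesedy & Zaidi, 2021). Chlon & Chlon (2026) study the log-loss gap that appears when a model class is not closed under averaging. Additive scores are closed under averaging, so the gap here comes from 0–1 loss. PaD is the closest result, and its averaging bound for a group of order two becomes $|G|$ in general.

**From invariant deletion to invariant order.** The errors of an additive rule form a feedback arc set in a bipartite digraph. Klyachko & Luneva (2019) make a hitting set invariant at a cost equal to the largest size of a set to be hit, but directed cycles have unbounded size. On finite channels with $N$ orbits, a cycle of orbits closes after at most $L$ turns, where $L$ is the largest element order. Feedback-set rounding (Seymour, 1995; Even et al., 1998) then gives a factor $O(L\log N\log\log N)$. Continuous channels have infinitely many orbits, and passing to $B$-bit score profiles can leave $\log N$ of order $B|G|$. That route then gives nothing beyond averaging.

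**From stable sampling to stable orientation.** The upper bound uses random thresholds as in reproducible learning (Impagliazzo et al., 2022) and correlated sampling (Broder, 1997; Kleinberg & Tardos, 2002). Separating nearly periodic inputs from those that admit a stable alignment also appears in sketches for cyclic shifts (Golan et al., 2020). The logarithmic lower bound applies the influence theorem of Bourgain et al. (1992), in the spirit of Khot & Naor (2006), to a shift-and-perturb test like that of Guruswami et al. (2008). The link between ordinal aggregation and voting rules is classical (Roberts, 1980).

## 3 SYMMETRIC EVIDENCE AND PREDICTION TASKS

Let $G$ be a finite group of order $n\ge2$, with identity $e$ and uniform measure $\mu$. Write $L(G)$ for its largest element order. Let $\operatorname{diam}(H)$ be the largest diameter of a connected undirected Cayley graph of $H$, and put $\Gamma(G)=\max_{H\le G}\operatorname{diam}(H)$. Throughout, $\log$ has base two, $[q]=\{0,\dots,q-1\}$, and $c,C$ denote positive absolute constants.

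A *$G$-task* is a random triple $(P,D,Y)$ with $Y\in\{-1,+1\}$. The group acts measurably on each channel, and $(gP,gD,Y)$ has the law of $(P,D,Y)$ for every $g$. For example, $G=S_k$ may renumber $k$ third partners in both assays.

An *additive rule* $f$ predicts $+1$ when $a(P)\ge b(D)$ and $-1$ otherwise, for measurable real $a,b$. This is PaD's source-additive class with the sign of $b$ reversed. The rule is *$B$-bit*, for an integer $B\ge1$, if $a,b$ take values in $[2^B]$. It is *consistent* if $f(gP,gD)=f(P,D)$ almost surely for every $g$.

A consistent rule can be represented with invariant $a$ and $b$. Indeed, the inequalities $a(gP)\ge b(gD)$ almost surely all hold or all fail, so averaging over $g$ preserves the decision.

Let $\mathcal E(f)$ be the 0–1 risk of $f$ minus the joint Bayes risk. Let $\mathcal E_{\rm con}$ be its infimum over consistent additive rules of any precision. The *price of symmetry* $\Pi(G)$ is the least $K$ such that

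$$\mathcal E_{\rm con}\le K\,\mathcal E(f)\tag{1}$$

for every $G$-task and every additive $f$. Restricting $f$ to $B$-bit rules defines $\Pi_B(G)$. Equivalently, additive scoring recovers at most a fraction $1-1/\Pi(G)$ of the gain that joint access has over consistent additive scoring. PaD's half-gain law has this form with $K=2$.

## 4 INVARIANT COMPARISON OF SCORE PROFILES

Evaluating a channel score under all relabellings gives a *profile* $x\in[q]^G$. The group acts by $(hx)(g)=x(h^{-1}g)$. An inconsistent rule compares two profiles at one coordinate, whereas a consistent rule must compare their orbits. Put

$$\delta(x,y)=\mu\{g:y(g)\le x(g)\}.$$

A *$K$-ordering* is a random $G$-invariant map $\psi$ from $[q]^G$ to a totally ordered set such that

$$\Pr[\psi(y)\le\psi(x)]\le K\,\delta(x,y)\qquad\text{for all }x,y.\tag{2}$$

Only the induced order on a finite set matters. Hence $\psi$ may be taken real-valued, and the least possible constant $K_q(G)$ is attained. The coordinate sum shows that $K_q(G)\le n$. For the trivial group, $K_q=1$.

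**Proposition 1 (Tasks reduce to orderings).**

1. *$\Pi_B(G)\le K_{2^{B+1}}(G)$.*
2. *If $2q\le2^B$, there is a $\Pi_B(G)$-ordering of $[q]^G$ that is nondecreasing in each coordinate.*
3. *$\Pi(G)=\sup_B\Pi_B(G)\le n$.*

## 5 LIMITS OF SYMMETRY BREAKING

### 5.1 A MECHANISM THAT RECOVERS ALMOST ALL OF THE GAIN

Suppose each assay ranks the same $k$ third partners. For a positive label the rankings agree. For a negative label they differ by a fixed permutation $\zeta$ of the ranks. Neither ranking is informative alone, and a score that ignores the partners' names is constant. A score that uses the names can count steps around each cycle of $\zeta$ acting on rankings, and it errs only where the count resets.

**Theorem 1 (Lower bounds for every group).**

1. *There is a $G$-task with joint Bayes risk zero on which each single channel and every consistent additive rule has risk $1/2$, while a $\lceil\log L(G)\rceil$-bit additive rule has risk $1/(2L(G))$.*
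2. *If $B\ge2\log n+2$, then*
$$\Pi_B(G)\ge\max\{L(G),\,c\log n\}.\tag{3}$$

The logarithmic term applies even when every nonidentity element has order two. No family of groups of unbounded order therefore has a bounded price. These examples leave PaD's theorem intact, since a task with ratio above two cannot satisfy its assumption (A1).

### 5.2 AN UPPER BOUND FROM DIAMETER

**Theorem 2 (Symmetrizing finite-precision scores).** *For every finite group of order $n\ge2$ and every $B\ge1$,*

$$\Pi_B(G)\le C\,\bigl(B+\Gamma(G)\log n\bigr)\log n.\tag{4}$$

The proof reads an orientation from the profile itself. A level set of intermediate density cannot be nearly invariant under a generating set of $G$, so its approximate symmetries generate a proper subgroup $J$. A random pattern of about $\operatorname{diam}(G)\log n$ points then fixes its orientation modulo $J$. The comparison continues inside one coset. Every choice along the way is ordered so that raising a profile cannot lower its rank.

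**What is new here.** The bound is independent of the channel spaces and their joint law. The descent can pass through $\log n$ subgroups, so even a constant multiplicative loss at each step would produce a power of $n$. The construction in S3 loses only a factor $1+1/|H|$ at subgroup $H$. All its other costs add.

### 5.3 THE EXACT PRICE FOR UNRESTRICTED SCORES

A *voting rule* is a nonconstant monotone function $\phi:2^G\to\{0,1\}$ with $\phi(gA)=\phi(A)$. For a listing $\sigma=(g_0,\dots,g_{n-1})$ of $G$, its *pivot* is the first $g_i$ with $\phi(\{g_0,\dots,g_i\})=1$. Let $\sigma'=(g_1,\dots,g_{n-1},g_0)$, and define

$$v(G)=\min_\lambda\max_\sigma\ \Pr_{\phi\sim\lambda}[\sigma\text{ and }\sigma'\text{ have different pivots}],$$

where $\lambda$ ranges over distributions on voting rules.

**Theorem 3 (Exact price).** *For every finite group of order $n\ge2$,*

$$\Pi(G)=n\,v(G).\tag{5}$$

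*Moreover, $\Pi(G)=n$ if and only if $G$ is cyclic, and $\Pi(\mathbb Z_2^2)=8/3$.*

A supremum over all measurable tasks is thus a finite linear program. The two groups of order four already differ: the sharp recoverable fraction is $3/4$ for a four-cycle and $5/8$ for two commuting swaps.

## 6 CONSEQUENCES: FROM GROUP STRUCTURE TO TASK LIMITS

### 6.1 RELABELLINGS AND COMMUTING SWAPS

**Corollary 1 (Prices for group families).** *Suppose $2\log n+2\le B\le4(\log n)^2$. Then the bounds in Table 1 hold. If Babai's diameter conjecture holds, then also $L(G)\le\Pi_B(G)\le C\,L(G)(\log n)^C$ for every finite group.*

Table 1: The price of symmetry at the precisions of Corollary 1.

| Group | Averaging bound | $\Pi_B(G)$ |
|---|---|---|
| Cyclic | $n$ | exactly $n$ |
| $\mathbb Z_2^m$ | $2^m$ | between $cm$ and $Cm^3$ |
| Soluble | $n$ | between $L(G)$ and $C\,L(G)(\log n)^{10}$ |
| $S_k$ | $k!$ | $\exp\bigl((1+o(1))\sqrt{k\ln k}\bigr)$ |

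### 6.2 REAL SCORES AND ENDPOINT EXCHANGE

Bounded dependence between the channels can replace bounded precision.

**Corollary 2 (Real scores under bounded dependence).** *Consider a $G$-task in which $(P,D)$ has a density with respect to the product of its marginals, with second moment $M_2<\infty$ under that product. If some additive rule has excess risk at most $\varepsilon\in(0,1/2]$, then*

$$\mathcal E_{\rm con}\le C\,\varepsilon\,\bigl(\log(M_2/\varepsilon)+\Gamma(G)\log n\bigr)\log n.$$

The task may also have a label-reversing endpoint exchange that commutes with $G$. Requiring an exchange-odd score as well, with a fair coin at ties, multiplies each upper bound by at most two (S5).

## 7 DISCUSSION AND CONCLUSION

The half-gain law does not extend with any fixed fraction below one to larger symmetry groups. At finite precision, a different law takes its place: the advantage of breaking symmetry lies between a cycle length and a Cayley diameter, up to the precision and logarithmic terms in eq. (4).

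These are worst-case statements, and no claim is made about measured yeast panels. The consistent rule in Theorem 2 may use more bits than the original, and its construction is not claimed to be efficient. Whether the term in $B$ can be removed is unresolved. By Theorem 3, that is a question about the stability of pivots in voting rules.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked.

## REFERENCES

Anonymous. PaD: Joint interpretation of perturbation evidence. Manuscript under review, n.d.

L. Babai and Á. Seress. On the diameter of permutation groups. *European Journal of Combinatorics*, 13, 1992.

J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial. The influence of variables in product spaces. *Israel Journal of Mathematics*, 77, 1992.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

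M. Chlon and L. Chlon. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.

S. Eberhard, E. Maini, L. Sabatini, and G. Tracey. Diameter bounds for arbitrary finite groups and applications. arXiv:2604.15303, 2026.

B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.

G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20, 1998.

S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat, and P. Uznański. Improved circular $k$-mismatch sketches. *APPROX/RANDOM*, 2020.

V. Guruswami, R. Manokaran, and P. Raghavendra. Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. *FOCS*, 2008.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

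J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 49, 2002.

A. Klyachko and N. Luneva. Invariant systems of representatives, or the cost of symmetry. arXiv:1908.03315, 2019.

E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Mathematik und Physik*, 5, 1903.

K. Roberts. Possibility theorems with interpersonally comparable welfare levels. *Review of Economic Studies*, 47, 1980.

P. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15, 1995.

## S1 PROOF OF PROPOSITION 1

**Part 1.** Choose an invariant version of $\eta=\mathbb E[Y\mid P,D]$. Let $f^*=+1$ where $\eta\ge0$ and $f^*=-1$ elsewhere, so that $\mathcal E(f)=\mathbb E[|\eta|\mathbf 1\{f\ne f^*\}]$. For a $B$-bit rule $f$, define

$$y_p(g)=2a(g^{-1}p)+1,\qquad x_d(g)=2b(g^{-1}d).$$

These profiles lie in $[2^{B+1}]^G$ and satisfy $y_{hp}=hy_p$ and $x_{hd}=hx_d$. Given a real $K$-ordering $\psi$, let $f_\psi$ predict $+1$ when $\psi(y_p)\ge\psi(x_d)$. This rule is additive and consistent.

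The profiles never tie at a coordinate, and $y_p(g)>x_d(g)$ exactly when $f(g^{-1}p,g^{-1}d)=+1$. Apply eq. (2) to $(x_d,y_p)$ if $f^*(p,d)=+1$, and to $(y_p,x_d)$ otherwise. In both cases,

$$\Pr_\psi[f_\psi(p,d)\ne f^*(p,d)]\le K\,\mu\{g:f(g^{-1}p,g^{-1}d)\ne f^*(p,d)\}.$$

Multiply by $|\eta|$ and integrate. Invariance gives $\mathbb E_\psi\mathcal E(f_\psi)\le K\mathcal E(f)$, which implies eq. (1).

**Part 2.** Put $K=\Pi_B(G)$. Exclusive-or with the trivial action shows that $K\ge1$. Hence eq. (1) also holds with risks in place of excess risks.

Take both channel spaces to be $[q]^G$. Let $f_0$ be the $B$-bit rule with scores $2y(e)$ for $P=y$ and $2x(e)+1$ for $D=x$. Its error rate over the orbit of a labelled pair $(y,x,s)$ is

$$r(y,x,+1)=\delta(x,y),\qquad r(y,x,-1)=1-\delta(x,y).$$

Any distribution $w$ on labelled pairs becomes a $G$-task after a uniform translation. So some rule with invariant scores has error at most $K\,\mathbb E_w r$ under $w$. There are finitely many decision functions. The minimax theorem therefore gives a random rule $f$ with invariant scores $a,b$ such that

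$$\Pr[f(y,x)\ne s]\le K\,r(y,x,s)\qquad\text{for all }(y,x,s).$$

If $x'\le x$ coordinatewise, then $r(x',x,-1)=0$, so $a(x')<b(x)$ almost surely. Define $\psi(x)=\max_{x'\le x}a(x')$. It is invariant and nondecreasing, and $\psi(x)<b(x)$. Whenever $f(y,x)=+1$,

$$\psi(y)\ge a(y)\ge b(x)>\psi(x).$$

This proves eq. (2).

**Part 3.** Clip $a,b$ to $[-j,j]$, multiply by $j$, round down and add $j^2$. The resulting finite-precision rules converge pointwise to $f$ as $j\to\infty$. Their risks converge by dominated convergence, so $\Pi=\sup_B\Pi_B$. Part 1 bounds this by $n$. ∎

## S2 PROOF OF THEOREM 1

### S2.1 Long cycles

Let $\zeta$ have order $L=L(G)$. Both channel spaces are $G$, with left multiplication. Draw $P$ and $Y$ independently and uniformly. Set $D=P$ if $Y=+1$ and $D=P\zeta$ otherwise.

The pair $(P,D)$ determines $Y$, and each channel alone is independent of $Y$. Invariant scores are constant, so every consistent additive rule has risk $1/2$.

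Choose a representative $w$ of each coset $w\langle\zeta\rangle$, and set $a(w\zeta^i)=b(w\zeta^i)=i$ for $0\le i<L$. This rule errs exactly when $Y=-1$ and $a(P)=L-1$, an event of probability $1/(2L)$. This proves part 1 and the first term of eq. (3).

### S2.2 Influences

The influence of a coordinate on a Boolean function is the probability, over the other coordinates, that the function is nonconstant in it. Bourgain et al. (1992) prove that a Boolean function with mean $p$ on a product of $n$ uniform intervals has a coordinate of influence at least $c\,p(1-p)(\log n)/n$. Step functions give the same statement on $[q]^n$.

Put $q=n^2$ and $K=\Pi_B(G)$. Since $2(q+1)\le2^B$, Proposition 1 gives a nondecreasing real $K$-ordering $\psi$ of $[q+1]^G$. By eq. (2), almost surely $\psi(x+1)>\psi(x)$ for all $x\in[q]^G$. Fix such a realization.

Let $x$ be uniform on $[q]^G$. The laws of $x$ and $x+1$ are within total variation distance $n/q=1/n$. For every $\beta$,

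$$\Pr[\psi(x)\ge\beta]\le\Pr[\psi(x+1)>\beta]\le\Pr[\psi(x)>\beta]+1/n.$$

Every atom of $\psi(x)$ thus has mass at most $1/2$. Choose $\beta$ so that $\chi=\mathbf 1\{\psi\ge\beta\}$ has $\mathbb E\chi(x)\in[1/4,3/4]$.

Let $x^+$ and $x^-$ be $x$ with its $e$-coordinate replaced by $q-1$ and $0$. Invariance makes all influences equal, so monotonicity gives

$$\mathbb E\chi(x^+)-\mathbb E\chi(x^-)\ge c(\log n)/n.$$

Let $y$ be $x+1$ with its $e$-coordinate replaced by $0$. Its law is within $1/n$ of that of $x^-$, so

$$\Pr_x[\psi(y)\le\psi(x^+)]\ge\mathbb E\chi(x^+)-\mathbb E\chi(y)\ge(c\log n-1)/n.$$

On the other hand, $\delta(x^+,y)=1/n$. Averaging over $\psi$ and using eq. (2) gives $K\ge c\log n-1$. Since $K\ge1$, it follows that $K\ge(c/2)\log n$. ∎

## S3 PROOF OF THEOREM 2

Let $q=2^B$, and let $K'$ be the maximum of $K_q(H)$ over proper subgroups $H$. The main step is

$$K_q(G)\le C\bigl(B+\operatorname{diam}(G)\log n\bigr)+(1+1/n)K'.\tag{6}$$

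The ordering $\psi$ consists of five invariant keys, compared lexicographically. The random objects below are independent of one another and shared by all profiles. Fix $x,y$ and write $\delta=\delta(x,y)$. For every $t$,

$$\mu(\{x\ge t\}\setminus\{y\ge t\})\le\delta.\tag{7}$$

### S3.1 Key 1: a level set of intermediate density

Draw $\alpha$ uniformly from $[1/16,1/8]$ and run a binary search on $[q]$. At an interval $\{l,\dots,r-1\}$ with at least two points, let $t=(l+r)/2$.

- If $\mu\{x\ge t\}<\alpha$, continue in the lower half.
- If $\mu\{x\ge t\}>1-\alpha$, continue in the upper half.
- Otherwise stop, with key $t-1/2$.

At a singleton $\{l\}$, the key is $l$ and the remaining keys are set to fixed values.

Whatever $\alpha$ is, the search for $x$ follows an initial part of one fixed path with $B$ midpoints. Suppose $y$ gets a smaller key than $x$. At the first midpoint $t$ where the searches differ, $\alpha$ or $1-\alpha$ lies in $[\mu\{y\ge t\},\mu\{x\ge t\}]$. By eq. (7) and a union bound, this has probability at most $32B\delta$.

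If both keys equal the same integer $l$, each profile equals $l$ on more than $3/4$ of $G$. Then $\delta>1/2$, so this event has probability at most $2\delta$.

It remains to treat equal keys $t-1/2$. Condition on such an $\alpha$, and put $A=\{x\ge t\}$, $A'=\{y\ge t\}$ and $p=\mu(A)$. Both sets have density in $[1/16,15/16]$, and $\mu(A\setminus A')\le\delta$.

### S3.2 Keys 2 and 3: the approximate symmetries

Put $\gamma=1/(40\operatorname{diam}(G))$ and draw a uniformly shifted grid of spacing $\gamma$. Key 2 is the largest grid point $\theta(A)$ that is at most $p-\gamma$. It is uniform on $(p-2\gamma,p-\gamma]$. Since $\mu(A')\ge p-\delta$,

$$\Pr[\theta(A')<\theta(A)]\le\delta/\gamma.$$

Define

$$J_\theta(A)=\langle g:\mu(A\cap gA)\ge\theta\rangle,\qquad J(A)=J_{\theta(A)}(A).$$

Key 3 is $|J(A)|$. It is invariant because $J(hA)=hJ(A)h^{-1}$.

*The subgroup $J(A)$ is proper.* The function $g\mapsto\mu(A\setminus gA)=\frac12\mu(A\triangle gA)$ is subadditive and unchanged by inversion. It is below $2\gamma$ on the defining generators of $J(A)$. If they generated $G$, it would be at most $1/20$ everywhere. But its mean is $p(1-p)\ge15/256>1/20$.

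*The subgroup is stable.* For every $g$, $\mu(A'\cap gA')\ge\mu(A\cap gA)-2\delta$. Hence $J_\theta(A')\supseteq J_{\theta+2\delta}(A)$. As $\theta$ varies, the subgroups $J_\theta(A)$ form a chain, which changes at no more than $\log n$ points. Therefore

$$\Pr[J_{\theta(A)+2\delta}(A)\ne J(A)]\le2\delta(\log n)/\gamma.$$

Outside this event, a tie in key 2 implies $J(A')\supseteq J(A)$. Then either $y$ has the larger key 3 or the subgroups coincide. Condition on a grid for which keys 2 and 3 tie and $J(A')=J(A)=J$.

### S3.3 Key 4: an orientation modulo $J$

Let $\ell=\lceil3\gamma^{-1}\ln n\rceil$. A *trial* consists of independent uniform elements $s_1,\dots,s_\ell\in G$ and an independent uniform $j\in\{1,\dots,n\}$. Its witness set is

$$W(A)=\{w\in G:ws_i\in A\text{ for all }i\}.$$

A coset $J(A)w$ is *active* for $A$ if it contains at least $j$ witnesses. Draw an infinite sequence of independent trials. Key 4 is minus the index of the first trial with an active coset, called the *selected trial*. Translating $A$ translates its witnesses and active cosets, so this key is invariant.

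Let $Z$ count the active cosets in one trial, and write $W=W(A)$. Averaging over $j$ gives

$$\mathbb EZ=\mathbb E|W|/n=p^\ell.$$

For $g\notin J$ and any $w$,

$$\Pr[w\in W,\ gw\in W]=\mu(A\cap g^{-1}A)^\ell\le(p-\gamma)^\ell\le p^\ell n^{-3}.$$

If $W$ lies in one coset, that coset is active with probability $|W|/n$. Consequently,

$$\Pr[Z\ge1]\ge\frac1n\sum_{w}\Pr[w\in W,\ W\subseteq Jw]\ge(1-n^{-2})p^\ell.\tag{8}$$

The selected trial thus exists almost surely. It has the law of one trial conditioned on $Z\ge1$, and

$$\mathbb E[Z\mid Z\ge1]\le(1-n^{-2})^{-1}\le1+1/n.\tag{9}$$

Call a coset *lost* if it is active for $A$ but not for $A'$. In one trial, the expected number of lost cosets is at most

$$\frac1n\,\mathbb E|W(A)\setminus W(A')|=p^\ell-\mu(A\cap A')^\ell\le16\,\ell\,\delta\,p^\ell.$$

By eq. (8), the trial selected for $A$ has a lost coset with probability at most $22\ell\delta$. Outside this event, $A'$ selects the same trial or an earlier one. An earlier trial gives $y$ the larger key 4. If the trials coincide, every coset active for $A$ is also active for $A'$.

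### S3.4 Key 5: comparison inside a coset

Fix a total order on the proper subgroups. For each proper $H$, draw a $K'$-ordering $\psi_H$ of $[q]^H$. Also draw a uniform $z\in G$.

For an active coset $Jw$ of the selected trial, put $H=w^{-1}Jw$. This subgroup depends only on the coset, and $Jw=wH$. Give the coset the value

$$\bigl(H,\ \psi_H(x_w)\bigr),\qquad x_w(h)=x(whz)\quad(h\in H).$$

Changing the representative $w$ translates $x_w$ by an element of $H$, so the value is well defined. Key 5 is the lexicographically largest value of an active coset. Replacing $x$ by $gx$ replaces $J$ by $gJg^{-1}$ and $w$ by $gw$. This leaves $H$ and $x_w$ unchanged, so the key is invariant.

Suppose keys 1–4 tie and no coset is lost. If $y$ does not have the larger key 5, then $\psi_H(y_w)\le\psi_H(x_w)$ for some coset active for $A$. For each $h$, the element $whz$ is uniform in $G$, so $\mathbb E_z\,\delta(x_w,y_w)=\delta$. Each active coset therefore fails with probability at most $K'\delta$. By eq. (9), the total probability is at most $(1+1/n)K'\delta$.

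### S3.5 Summing the costs

The preceding events cover every way that $\psi(y)\le\psi(x)$ can occur. Hence

$$\Pr[\psi(y)\le\psi(x)]\le\Bigl(32B+2+\frac{1+2\log n}{\gamma}+22\ell+(1+1/n)K'\Bigr)\delta,$$

which proves eq. (6).

Iterate eq. (6) down to the trivial group. The order at least halves at each step. There are therefore at most $\log n$ steps, and the factors $1+1/|H|$ multiply to at most $\exp(\sum_{i\ge1}2^{-i})<3$. Thus

$$K_{2^B}(G)\le C\bigl(B+\Gamma(G)\log n\bigr)\log n.$$

Applying this with $B+1$ and using Proposition 1 proves the theorem. ∎

## S4 PROOF OF THEOREM 3

For a voting rule $\phi$ and $x\in\mathbb R^G$, define

$$\Phi(x)=\max\{t:\phi(\{x\ge t\})=1\}.$$

This function is invariant and nondecreasing, and $\Phi(x+1)=\Phi(x)+1$. If $\sigma$ lists $G$ in nonincreasing order of $x$, then $\Phi(x)$ is the value of $x$ at the pivot of $\sigma$.

### S4.1 Upper bound

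Draw $\phi$ from an optimal $\lambda$. Suppose $x,x'$ differ only at $g_0$. Moving that coordinate above and below all values of $x,x'$ gives profiles $x^+$ and $x^-$, with both $x$ and $x'$ between them. Choose a listing $\sigma$ that sorts $x^+$. Then $\sigma'$ sorts $x^-$.

A common pivot of $\sigma$ and $\sigma'$ cannot be $g_0$. That would give $\phi(\{g_0\})=1$ and $\phi(G\setminus\{g_0\})=0$, contrary to invariance and monotonicity. So a common pivot implies $\Phi(x^+)=\Phi(x^-)$. It follows that $\Pr[\Phi(x)\ne\Phi(x')]\le v(G)$.

Now take $x,y\in[q]^G$. Raise the $n\delta(x,y)$ coordinates where $y\le x$, one at a time, to obtain $y'\ge x+1$. Then $\Phi(y')>\Phi(x)$, and $\Phi(y)=\Phi(y')$ except with probability $n\,v(G)\,\delta(x,y)$. Thus $K_q(G)\le n\,v(G)$ for all $q$, and Proposition 1 gives $\Pi(G)\le n\,v(G)$.

### S4.2 Lower bound

Put $K=\Pi(G)$ and $M=4n+1$, and fix $\varepsilon>0$. For every $q$, Proposition 1 gives a nondecreasing $K$-ordering $\psi$ of $[q]^G$. Let $\mathbf t$ denote the constant profile $t$, and let $x_A^{l,r}$ equal $r$ on $A$ and $l$ elsewhere. For $l<t<r$, consider the event

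$$E_A(l,t,r)=\{\psi(x_A^{l,r})>\psi(\mathbf t)\}.$$

Colour each triple by the vector $(\lfloor\Pr[E_A(l,t,r)]/\varepsilon\rfloor)_{A\subseteq G}$. The number of colours is bounded independently of $q$. For large $q$, Ramsey's theorem gives $M$ levels whose triples all have one colour. Restrict to these levels and relabel them in order as $[M]$. This preserves eq. (2).

Triples that differ in one entry give nested events, whose probabilities differ by at most $\varepsilon$. There are at most $M^4$ such pairs, and they connect all triples. Outside an event of probability $2^nM^4\varepsilon$, the indicator of $E_A(l,t,r)$ is therefore the same for all triples, for each $A$. Call it $\phi(A)$.

This function is monotone and invariant, with $\phi(\varnothing)=0$. Equation (2) gives $\phi(G)=1$ almost surely. On the exceptional event, let $\phi$ be any voting rule.

Suppose $0<t<M-1$ is not a value of $x$, and put $A=\{x>t\}$. Then $x_A^{0,t+1}\le x\le x_A^{t-1,M-1}$. Outside the exceptional event,

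$$\psi(x)>\psi(\mathbf t)\iff\phi(A)=1\iff\Phi(x)>t.\tag{10}$$

Given $\sigma$, set $x(g_i)=4(n-i)$. Let $y=x+1$, except that $y(g_0)=0$. Then $\sigma$ sorts $x$, $\sigma'$ sorts $y$, and $\delta(x,y)=1/n$.

If $g_i$ is the pivot of $\sigma$, monotonicity prevents any of $g_1,\dots,g_{i-1}$ from being the pivot of $\sigma'$. Different pivots thus imply $\Phi(y)\le\Phi(x)-3$. The level $t=\Phi(x)-1$ is a value of neither profile, so eq. (10) gives $\psi(y)\le\psi(\mathbf t)<\psi(x)$. For every $\sigma$, then,

$$\Pr[\text{the pivots differ}]\le K/n+2^nM^4\varepsilon.$$

Letting $\varepsilon\to0$ gives $v(G)\le K/n$, which proves eq. (5).

### S4.3 The equality case

If $G$ is cyclic, Theorem 1 gives $\Pi(G)\ge n$, so equality holds.

Conversely, suppose $v(G)=1$. Taking $\lambda$ uniform shows that some $\sigma$ has different pivots under every voting rule. For each $1\le t<n$, the set $\{g_1,\dots,g_t\}$ must then be a left translate of $\{g_0,\dots,g_{t-1}\}$. Otherwise the rule "contains a translate of $\{g_1,\dots,g_t\}$" would have pivot $g_t$ in both listings.

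Translate so that $g_0=e$, and put $\zeta=g_1$. Suppose $g_i=\zeta^i$ for all $i<t$, where $2\le t<n$. The set $\{g_1,\dots,g_t\}$ contains $\zeta$ and is a translate of $\{e,\dots,\zeta^{t-1}\}$. It is therefore a run of $t$ consecutive powers of $\zeta$. Since it omits $e$, the run starts at $\zeta$, and $g_t=\zeta^t$. By induction, $G$ is cyclic.

### S4.4 Two commuting swaps

In $\mathbb Z_2^2$, the two-element subsets form three orbits. The rules "nonempty" and "all four elements" always change pivot. Every other rule rejects singletons, accepts triples, and accepts the pairs in some $j$ of the three orbits.

Such a rule keeps its pivot exactly when it rejects $\{g_0,g_1\}$ and accepts $\{g_1,g_2\}$. These pairs lie in different orbits. For uniform $\sigma$, the event has probability $j(3-j)/6\le1/3$. Accepting one uniformly chosen orbit attains $1/3$ for every $\sigma$. Hence $v(\mathbb Z_2^2)=2/3$ and $\Pi(\mathbb Z_2^2)=8/3$. ∎

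## S5 PROOFS OF THE CONSEQUENCES

**Corollary 1.** The lower bounds follow from Theorem 1, and the cyclic upper bound from Proposition 1. In the stated range of $B$, Theorem 2 gives $\Pi_B(G)\le C\,\Gamma(G)(\log n)^2$. It remains to bound $\Gamma(G)$.

- Every generating set of a subgroup of $\mathbb Z_2^m$ contains a basis, so $\Gamma(\mathbb Z_2^m)\le m$.
- Every permutation group of degree $k$ has diameter at most $\exp((1+o(1))\sqrt{k\ln k})$ (Babai & Seress, 1992). This matches $\ln L(S_k)\sim\sqrt{k\ln k}$ (Landau, 1903).
- For soluble $H$, Eberhard et al. (2026, Theorem 1.2) prove $\operatorname{diam}(H)\le\varepsilon_0(4\log|H|)^8$, where $\varepsilon_0$ is the largest exponent of a factor of the derived series. A finite abelian group has an element whose order is its exponent, so $\varepsilon_0\le L(G)$.
- Babai's conjecture states that nonabelian finite simple groups $T$ have diameter $(\log|T|)^{O(1)}$. Under it, Corollary 1.3 of the same paper bounds $\operatorname{diam}(H)$ by $C(\log|H|)^C$ times the exponent of an abelian section of $H$. That exponent is again at most $L(G)$. ∎

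**Corollary 2.** Put $r=\lceil M_2/\varepsilon^2\rceil$. Cut the real line at the $i/r$ quantiles of $a(P)$, for $0<i<r$. The cut points and the complementary open intervals form at most $2r-1$ ordered pieces. Each open interval has mass at most $1/r$ under $a(P)$.

Replace both scores by the index of their piece. The decision can change only if both scores lie in the same open interval. This has probability at most $1/r$ under the product of the marginals. By Cauchy–Schwarz, its true probability is at most $\sqrt{M_2/r}\le\varepsilon$. The new rule has excess risk at most $2\varepsilon$ and uses $O(\log(M_2/\varepsilon))$ bits, so Theorem 2 applies. ∎

**Endpoint exchange.** This is the usual averaging step. Let the involution $\tau$ act on each channel and commute with $G$, and suppose $(\tau P,\tau D,-Y)$ has the law of $(P,D,Y)$. For invariant scores $a,b$, put $F=a-b$. Then $F-F\circ\tau$ is additive, $G$-invariant and exchange-odd. Where $\eta\ne0$, it has the strict Bayes sign whenever the original rule agrees with the Bayes rule at both an input and its exchange. A union bound weighted by $|\eta|$ shows that the excess risk at most doubles. ∎
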